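\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{^{\mathsf T}}
\newcommand{\hX}{\widehat X}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cB}{\mathcal B}
\newcommand{\cO}{\mathcal O}
\DeclareMathOperator{\len}{len}

\title{Iterative Refinement for a Subset of Eigenvectors via\\ Matrix Multiplications of Constant Average Precision}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that the products with a dense symmetric matrix that dominate eigenvector refinement need only a bounded number of bits per operand on average, apart from an additive cost that is polynomial in the number of digits sought. Suppose that the $k$ largest eigenvalues of an $n\times n$ matrix are separated from the others by a known relative gap $\gamma$, and that an initial subspace with error at most a small constant times $\sqrt\gamma$ is given. Let $b\ge\log_2(n/(\gamma\epsilon))$ bound the length of the matrix entries. For every $a>0$ there is a word length $w$, depending only on $a$, such that after a randomized error-free splitting of the matrix, accuracy $\epsilon$ is reached with
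\[
n^2k\Bigl[(1+a)\frac{\ln(1/\epsilon)}{2\sqrt\gamma}+\cO\bigl(\gamma^{-1/2}\log(1/\gamma)+b^2\bigr)\Bigr]
\]
multiplications of $w$-bit integers. The remaining work uses $\cO(b)$-bit numbers but involves only $n\times k$ and $k\times k$ arrays. Up to the factor $1+a$, the leading term is the number of \emph{exact} products that deterministic matrix-free methods need in high dimension, already for $k=1$. The method applies the low-order slices of the matrix less and less often, inside a recurrence that tolerates errors proportional to the third difference of its iterates. Analogous results hold for arbitrary separated subsets of the spectrum and for symmetric linear systems. If $b=\cO(\log(1/\gamma))$ and $kb\log b\le n$, a randomized variant needs no initial subspace and uses $\cO(n^2k\gamma^{-1/2}b)$ bit operations in total.
\end{abstract}

\section{Introduction}\label{sec:intro}

Many computations require a few eigenpairs
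\[
Ax^{(i)}=\lambda_ix^{(i)},\qquad i=1,\dots,k,
\]
of a large real symmetric matrix $A\in\R^{n\times n}$ to high accuracy. The fastest arithmetic on current processors, however, is the multiplication of matrices of short integers. Iterative refinement is the usual way to obtain an accurate answer from such arithmetic. It is natural to ask how many short products an accurate answer requires.

Refinement of one eigenpair goes back to Dongarra, Moler, and Wilkinson~\cite{DMW}, and refinement of an invariant subspace to the work of Stewart~\cite{Stewart}; see also~\cite{Demmel}. Ogita and Aishima~\cite{OA} refine a complete eigenbasis by matrix multiplications. Terao, Ozaki, Imamura, and Ogita~\cite{TOIO} recently gave a method of this kind for $k\ll n$ eigenvectors with $\cO(nk)$ storage. It converges linearly, at a rate determined by the relative gap $\gamma$ between the wanted and unwanted eigenvalues, and each step multiplies by $A$ in working precision. They leave mixed-precision variants and their finite-precision analysis for future work.

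Linear convergence makes the precision of the products a central issue. The Ozaki scheme~\cite{OOOR,OOY} emulates one $b$-bit product by $\cO(b^2)$ short products, and its modular version~\cite{OUI} by roughly $b$. This price is paid at each of many steps. Terao and Ozaki~\cite{TO} shorten the eigenvector operand, but apply all retained slices of $A$ at each step. The obstacle to shortening $A$ is that a perturbation of norm larger than $\gamma$ can exchange wanted and unwanted eigenvectors. Accordingly, the standard analyses of mixed-precision refinement require a number of bits that grows with the logarithm of the condition number~\cite{HM,MHC}, as does the finite-precision analysis of the Lanczos method~\cite{MMS}. Inexact Krylov methods~\cite{SS,GSTT} lower the precision as the residual decreases, but begin with accurate products.

In this paper, we show that this growth is unnecessary. Averaged over the iteration, a constant number of bits of \emph{both} operands suffices, and almost nothing is lost in the rate of convergence. Table~\ref{tab:compare} gives a comparison.

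\begin{table}[htbp]
\centering
\caption{Refinement of $k$ extremal eigenvectors to $b$ bits, with $b\ge\log_2(n/\gamma)$. The last two rows omit an additive cost that is polynomial in $b$.}\label{tab:compare}
\begin{tabular}{lll}
\toprule
Method & Products with $A$ & Bits per operand\\
\midrule
Terao et al.~\cite{TOIO}, after shifting & $\cO(\gamma^{-1}b)$ & $\cO(b)$\\
Chebyshev acceleration in working precision & $\cO(\gamma^{-1/2}b)$ & $\cO(b)$\\
Chebyshev inner solver in a lower precision & $\cO(\gamma^{-1/2}b)$ & $\cO(\log(n/\gamma))$\\
Proposed method & $\cO(\gamma^{-1/2}b)$ & $\cO(1)$ on average\\
\bottomrule
\end{tabular}
\end{table}

The method rests on the following observation. A slightly damped Chebyshev-type recurrence may amplify an error in the products by $1/\gamma$, but the effect on the \emph{third difference in time} of the iterates is bounded independently of $\gamma$. The third difference is also what governs the error of quadratic extrapolation. We therefore split $A=A_0+A_1+\cdots$ into slices of rapidly decreasing norm, apply $A_0$ at every step, apply the other slices more and more rarely, and extrapolate their contributions in between. The matrices that the slices multiply are third differences of rounded iterates, whose entries are short integers on average.

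Several ingredients are known in other settings. Extrapolation of small forces is used in multiple time stepping~\cite{STS}, and gradient sliding evaluates one of two terms less often than the other~\cite{LO}. Dyadic scheduling of digits underlies on-line multiplication~\cite{FS}. Lin, Kostina, and Hassibi~\cite{LKH} showed that momentum methods keep their rates when exactly computed gradients are transmitted with finitely many bits. Our recurrence belongs to the momentum family that Lessard, Recht, and Packard~\cite{LRP} study by methods of robust control. To our knowledge, the gap-independent third-difference estimate and the resulting complexity bounds are new.

Our contributions are the following.
\begin{itemize}
\item Given the gap and a sufficiently accurate initial subspace, we refine any separated subset of eigenvectors at a word length independent of $n$, $k$, $\gamma$, and $\epsilon$. The leading term of the cost is within a factor $1+a$ of the Chebyshev count (Theorem~\ref{thm:main}). The analysis includes rounding errors and allows multiple eigenvalues within the subset.
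\item For extremal eigenvectors, the method reads only $\cO(\gamma^{-1/2}b+b\log b)$ bits per entry of $A$ over the whole run. For $k=1$ and large $n$, we prove that both terms, and the leading constant above, are optimal among deterministic methods that treat the slices as black boxes (Theorem~\ref{thm:lower}).
\item The same upper bounds hold for symmetric linear systems, with no initial approximation (Corollary~\ref{cor:linear}).
\item If $b=\cO(\log(1/\gamma))$ and $kb\log b\le n$, we compute the invariant subspace of the $k$ largest eigenvalues from a random start in $\cO(n^2k\gamma^{-1/2}b)$ \emph{bit} operations (Theorem~\ref{thm:cold}). This is the usual bound on the number of \emph{arithmetic} operations of a block Krylov method.
\end{itemize}
These results concern the range in which polynomial iterations are the method of choice. For very small $\gamma$, direct methods, or for linear systems the algorithm of Kelner~\cite{Kelner}, are faster. We have not optimized the constants, and we report no experiments.

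Section~\ref{sec:notation} fixes the notation and the cost model. Section~\ref{sec:main} contains the algorithm, its analysis, and the lower bounds. Section~\ref{sec:variants} treats the two variants, and Section~\ref{sec:conclusion} concludes.

\section{Notation}\label{sec:notation}

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. The diagonal matrix of principal angles between the ranges of $X$ and $Y$ is $\Theta(X,Y)$. The space $\R^{n\times k}$ carries the Frobenius inner product.

A sequence $Z=(Z_t)_{0\le t<T}$ of matrices is extended by zero to $t<0$. For $1/2\le\rho\le1$, define
\[
\Delta Z_t=Z_t-Z_{t-1},\qquad \|Z\|_\rho=\Bigl(\sum_{t=0}^{T-1}\rho^{-2t}\|Z_t\|_F^2\Bigr)^{1/2}.
\]
Then $\|\Delta Z\|_\rho\le3\|Z\|_\rho$.

An integer $x$ is stored as a sign and $\len(x)\ge1$ digits of $w$ bits, so that
\begin{equation}\label{eq:len}
\len(x)\le1+\log_2(1+|x|)/w .
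\end{equation}
The schoolbook product of integer matrices $M\in\mathbb Z^{n\times n}$ and $N\in\mathbb Z^{n\times k}$ uses $\sum_{i,j,l}\len(m_{ij})\len(n_{jl})$ multiplications of digits, accumulated exactly. We call $n^2k$ such multiplications one \emph{unit}. Thus a unit is the work of one dense product of $w$-bit matrices, and occasional longer entries are charged as sparse corrections.

\emph{Bit operations} measure the Boolean cost of all arithmetic, including additions, but not of addressing. We use the fact that two $d$-bit integers can be multiplied in $\cO(d\log d)$ bit operations~\cite{HvdH}.

\section{Main Results}\label{sec:main}

Number the eigenvalues so that $\lambda_1,\dots,\lambda_k$ are the wanted ones, where $k<n$, and let $X=(x^{(1)},\dots,x^{(k)})$ have orthonormal columns. We assume that
\begin{equation}\label{eq:gap}
\|A\|\le1,\qquad \gamma\le|\lambda_i-\lambda_j|\le1\quad(i\le k<j),
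\end{equation}
for a known $\gamma\in(0,1/9]$. If no wanted eigenvalue equals an unwanted one, a shift and a scaling give this form. We set $p=1$ if the wanted eigenvalues are the $k$ largest, and $p=2$ for a general subset. The smallest eigenvalues are handled by changing the sign of $A$.

Let $\epsilon\in(0,1/2]$ be the tolerance, and let $b\ge\log_2(n/(\gamma\epsilon))$ be an integer such that $2^bA$ has integer entries. Our reference count is
\[
N_*=\frac p2\,\gamma^{-p/2}\ln\frac1\epsilon .
\]
To leading order, this is the degree of the Chebyshev filter that reduces the unwanted components by the factor $\epsilon$.

\subsection{Algorithm}

\subsubsection{Error-free splitting of $A$}

Fix an integer $d\ge8$, put $d_\ell=2^\ell d$, and let $m\ge0$ be the least integer with $d_m\ge b$. Then $m+1\le\log_2b$. Let $\nu$ be the power of two in $[4\sqrt n,8\sqrt n)$. For $0\le\ell\le m$, form a symmetric matrix $A^{(\ell)}$ by rounding the upper triangular entries of $A$, independently and without bias, to adjacent multiples of $2^{-d_\ell}/\nu$. In particular, $A^{(m)}=A$.

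\begin{lemma}\label{lem:split}
With probability at least $1-e^{-n}\log_2b$,
\begin{equation}\label{eq:split}
\|A-A^{(\ell)}\|\le2^{-d_\ell},\qquad 0\le\ell\le m .
\end{equation}
\end{lemma}

\begin{proof}
We use the standard net argument~\cite{Vershynin}. Put $h=2^{-d_\ell}/\nu$ and $E=A-A^{(\ell)}$. For a unit vector $x$, the number $x\tr Ex$ is a sum of independent centered variables whose squared ranges add up to at most $2h^2$. By Hoeffding's inequality, $|x\tr Ex|>h\nu/2$ has probability at most $2e^{-\nu^2/4}\le2e^{-4n}$. The unit sphere has a $1/4$-net with at most $9^n$ points, and $\|E\|$ is at most twice the maximum of $|x\tr Ex|$ on it. Hence each level fails with probability at most $2\cdot9^ne^{-4n}\le e^{-n}$.
\end{proof}

From now on we assume \eqref{eq:split}; the refinement itself is deterministic. The \emph{slices} $A_0=A^{(0)}$ and $A_\ell=A^{(\ell)}-A^{(\ell-1)}$ satisfy
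\begin{equation}\label{eq:slices}
A=\sum_{\ell=0}^mA_\ell,\qquad \|A_0\|\le2,\qquad \|A_\ell\|\le2^{1-d_\ell/2}\quad(\ell\ge1).
\end{equation}
Each $M_\ell=2^{d_\ell}\nu A_\ell$ is an integer matrix. Since the columns of $A_\ell$ have norm at most $2$,
\begin{equation}\label{eq:column}
\frac1n\sum_{i=1}^n|(M_\ell)_{ij}|\le2^{d_\ell+4}\qquad\text{for every }j .
\end{equation}
By concavity of the logarithm, $M_\ell$ occupies $\cO(n^2d_\ell)$ bits in a variable-length code. The slices together occupy $\cO(n^2b)$ bits and can replace $A$. Forming them takes $\cO(n^2b\log b)$ bit operations.

\subsubsection{Products with a sequence of matrices}

Algorithm~\ref{alg:product} receives $Z_0,Z_1,\dots$ one at a time and returns $G_t\approx AZ_t$. Its parameters are an order $r\ge3$ and a rate $\rho=2^{-s}$ with $0\le s\le1$. The slices have the periods
\begin{equation}\label{eq:tau}
\tau_0=1,\qquad \tau_\ell=\Bigl\lfloor\min\Bigl\{2^{d_\ell/(8r)},\ \frac{d_\ell}{8s}\Bigr\}\Bigr\rfloor\ge1\quad(\ell\ge1),
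\end{equation}
where the second entry is omitted if $s=0$. Slice $\ell$ is \emph{active} at time $t$ if $(t\bmod\tau_\ell)<r$. Let $h_0\ge h_1\ge\cdots$ be powers of two with $\rho^t/4\le h_t\sqrt{nk}\le\rho^t$.

\begin{algorithm}[htbp]
\caption{Computation of $G_t\approx AZ_t$ at time $t$}\label{alg:product}
\begin{algorithmic}[1]
\State Round the entries of $Z_t$ to the nearest multiples of $h_t$, giving $Y_t$
\For{$\ell=0,\dots,m$}
\If{slice $\ell$ is active}
\State $Y^{(\ell)}_t=Y_t$ and $N_t^{(\ell)}=\Delta^rY^{(\ell)}_t/h_t$
\Else
\State Define $Y^{(\ell)}_t$ by $\Delta^rY^{(\ell)}_t=0$ \Comment{extrapolation}
\EndIf
\EndFor
\State Define $G_t$ by $\Delta^rG_t=h_t\nu^{-1}\sum_{\ell\ \mathrm{active}}2^{-d_\ell}M_\ell N_t^{(\ell)}$
\end{algorithmic}
\end{algorithm}

By induction, the entries of $Y_t^{(\ell)}$ are multiples of $h_t$, so $N_t^{(\ell)}$ is an integer matrix. All operations after line~1 are performed exactly. Summing the last line $r$ times gives
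\begin{equation}\label{eq:G}
G_t=\sum_{\ell=0}^mA_\ell Y^{(\ell)}_t .
\end{equation}
Only the last $r$ terms of each sequence have to be stored.

\subsubsection{Iterative refinement for a subset of eigenvectors}

Let $\hX\in\R^{n\times k}$ be an initial approximation with orthonormal columns, and put
\[
P=I-\hX\hX\tr,\qquad D=\hX\tr A\hX,\qquad R=PA\hX .
\]
The matrix $P$ is never formed. We seek a correction $Z$ such that $\hX+Z$ spans the range of $X$. For constants $q\in(0,1/2]$ and $c>0$, let $\theta=c\gamma^{p/2}$, and let $\Pi(Z)=Z/\max\{1,\|Z\|_F/\theta\}$ be the projection onto the ball of radius $\theta$. Define
\begin{equation}\label{eq:MN}
\cM Z=\frac{PZD-PAPZ+\hX\hX\tr Z}{1+q},\qquad
\cN(Z)=\frac{\Pi(Z)R\tr\Pi(Z)-R}{1+q}.
\end{equation}
Since $PAPZ=P(AZ)-R\hX\tr Z$, the evaluation of $\cM Z$ involves $A$ only through $AZ$. An error in that product is not amplified.

For $\mu\in(0,1/9]$, define
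\begin{equation}\label{eq:param}
\begin{gathered}
\zeta=\frac{1-\sqrt\mu}{1+\sqrt\mu},\qquad \alpha=(1-q)(1+\zeta)^2,\qquad \beta=q+(1-q)\zeta^2,\\
\sigma=(1-q)(1-\zeta),\qquad \rho_0=1-(1-q)\sigma .
\end{gathered}
\end{equation}
Then $1/2\le\zeta\le\rho_0<1$, $1\le\alpha\le4$, and $\frac34\sqrt\mu\le\sigma\le2\sqrt\mu$. We use the recurrence
\begin{equation}\label{eq:rec}
Z_{t+1}=Z_t+\beta(Z_t-Z_{t-1})-\alpha(F_t-qF_{t-1}),\qquad Z_0=0 .
\end{equation}
For $q=0$, this would be the stationary Chebyshev iteration with residuals $F_t$.

\begin{algorithm}[htbp]
\caption{Refinement of a subset of eigenvectors}\label{alg:refine}
\begin{algorithmic}[1]
\Require The slices of $A$, the matrix $\hX$, and $\gamma,p,q,c,T$
\State Compute $D$ and $R$ to $\cO(b)$ bits
\State Use \eqref{eq:param} with $\mu=\bigl((1-q)\gamma/(1+q)\bigr)^p$
\State Start $p$ copies of Algorithm~\ref{alg:product} with $r=3$ and $\rho=\rho_0$
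\For{$t=0,\dots,T-1$}
\State $S_t\approx\cM Z_t+\cN(Z_t)$, taking $AZ_t$ from the first copy
\State $F_t=S_t$ if $p=1$; otherwise $F_t\approx\cM S_t$, taking $AS_t$ from the second copy
\State Compute $Z_{t+1}$ by \eqref{eq:rec}
\EndFor
\State \Return $\widetilde X=\hX+Z_{T-1}$
\end{algorithmic}
\end{algorithm}

Given the outputs of Algorithm~\ref{alg:product}, each of lines~5, 6, and~7 of Algorithm~\ref{alg:refine} is evaluated in fixed-point arithmetic with an error of Frobenius norm at most $\rho^T$. This allowance includes the errors in the stored values of $\hX$, $D$, $R$, and the scalar parameters.

\subsection{Convergence Analysis}

\subsubsection{Previous work}

The equation $\cM Z+\cN(Z)=0$ is a form of the Riccati equation for an invariant subspace~\cite{Stewart,Demmel}. The next lemma collects standard facts, with a proof in our normalization.

\begin{lemma}\label{lem:riccati}
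Suppose that $6c^2\le q$ and $\|\tan\Theta(\hX,X)\|_F\le\theta$, and let $\mu$ be as in Algorithm~\ref{alg:refine}.
\begin{enumerate}
\item[(i)] There is $Z_*$ with $\hX\tr Z_*=0$ and $\|Z_*\|_F\le\theta$ such that $\hX+Z_*$ spans the range of $X$ and $\cM Z_*+\cN(Z_*)=0$.
\item[(ii)] The operator $\cM$ is self-adjoint, and the spectrum of $\cM^p$ lies in $[\mu,1]$.
\item[(iii)] The map $\cN$ has Lipschitz constant at most $36c^2\mu$ in the Frobenius norm.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Put $Z_*=X(\hX\tr X)^{-1}-\hX$. Its singular values are the tangents of the principal angles, so $\Pi(Z_*)=Z_*$. We have $A(\hX+Z_*)=(\hX+Z_*)H$ for some $H$. Multiplication by $\hX\tr$ gives $H=D+R\tr Z_*$. Multiplication by $P$ gives $R+PAZ_*=Z_*H$, which is the asserted equation.

(ii) Self-adjointness is clear from \eqref{eq:MN}. Let $X_\perp$ and $\hX_\perp$ be orthonormal bases of the two orthogonal complements. The eigenvalues of $(1+q)\cM$ are $1$ and the differences between an eigenvalue of $D$ and one of $\hX_\perp\tr A\hX_\perp$.

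Write $\hX=XQH+X_\perp S$, where $Q$ is orthogonal and $H=(I-S\tr S)^{1/2}$. Then $\|S\|\le\theta$, $\|I-H\|\le\theta^2$, and
\[
D=H(Q\tr X\tr AXQ)H+S\tr X_\perp\tr AX_\perp S .
\]
Thus the eigenvalues of $D$ are within $3\theta^2$ of the wanted eigenvalues. In the same way, those of $\hX_\perp\tr A\hX_\perp$ are within $3\theta^2$ of the unwanted ones. Since $6\theta^2\le q\gamma$, the differences have moduli in $[(1-q)\gamma,1+q]$, and they are positive if $p=1$.

(iii) We have $\|R\|\le\|PX\|+\|X_\perp\tr\hX\|\le2\theta$. The map $\Pi$ is nonexpansive and bounded by $\theta$. Hence the Lipschitz constant is at most $4\theta^2=4c^2\gamma^p\le36c^2\mu$.
\end{proof}

\subsubsection{Analysis of the proposed method}

The first lemma describes how \eqref{eq:rec} follows a target sequence $U$ in the presence of errors $f$. Its essential feature is that $\mu$ does not occur in \eqref{eq:smooth}.

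\begin{lemma}\label{lem:rec}
Let $\cB$ be self-adjoint with spectrum in $[\mu,1]$, let $r\ge3$, and let $\rho_0\le\rho\le1$. If $Z$ satisfies \eqref{eq:rec} with $F_t=\cB(Z_t-U_t)+f_t$, then
\begin{align}
\|Z-U\|_\rho&\le C\bigl(\mu^{-1/2}\|\Delta U\|_\rho+\mu^{-1}\|f\|_\rho\bigr),\label{eq:track}\\
\|\Delta^rZ\|_\rho&\le C\bigl(\|\Delta^{r-2}U\|_\rho+\|f\|_\rho\bigr),\label{eq:smooth}
\end{align}
where $C$ depends only on $q$ and $r$.
\end{lemma}

\begin{proof}
Identify a sequence with the series $\sum_tZ_tz^{-t}$, so that $\Delta$ is multiplication by $1-1/z$. Consider a rational function that is bounded at infinity and has its poles in $|z|<\rho$. It acts causally on sequences, and by Parseval's identity its operator norm for $\|\cdot\|_\rho$ is at most its maximum modulus on $|z|=\rho$.

The recurrence reads $(z-1)(z-\beta)Z=-\alpha(z-q)F$. Put $E=Z-U$. On the eigenspace of $\cB$ for an eigenvalue $\xi$, we obtain
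\begin{equation}\label{eq:transfer}
E=-\frac{z(z-\beta)}{\chi(z)}\,\Delta U-\frac{\alpha(z-q)}{\chi(z)}\,f,
\end{equation}
where
\begin{align*}
\chi(z)&=(z-1)(z-\beta)+\alpha\xi(z-q)\\
&=(z-q)^2-(1-q)\bigl[1+\zeta^2-(1+\zeta)^2\xi\bigr](z-q)+(1-q)^2\zeta^2 .
\end{align*}
Since $\mu=(1-\zeta)^2/(1+\zeta)^2$, the bracket lies in $[-2\zeta,2\zeta]$. The roots are therefore $z_\pm=q+(1-q)\zeta e^{\pm i\varphi}$ with $\varphi$ real, and $|z_\pm|\le1-\sigma<\rho$.

Let $z=\rho e^{i\omega}$, $y=|\sin(\omega/2)|$, and $x=\max\{\sigma,y\}\le1$. From
\[
|z-q|^2=(\rho-q)^2+4\rho qy^2,\qquad |z-q|+(\rho-q)\le2\rho,
\]
we get $|z-q|\ge\rho-q+2qy^2$. Hence both roots satisfy
\begin{equation}\label{eq:near}
|z-z_\pm|\ge\rho-(1-\sigma)+2qy^2\ge q\sigma+2qy^2\ge q\max\{\sigma,x^2\}.
\end{equation}
Moreover, at least one root has distance at least $qx$ from $z$. This follows from \eqref{eq:near} if $x=\sigma$ or $y\ge1/2$. Otherwise, one root lies in the closed half-plane on the other side of the real axis, and its distance is at least $|\operatorname{Im}z|=2\rho y\sqrt{1-y^2}\ge qy$. Consequently,
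\[
|\chi(z)|\ge q^2x\max\{\sigma,x^2\}.
\]
Also, $|z-1|\le1-\rho+2y\le3x$ and $|z-\beta|\le|z-1|+2\sigma\le5x$. Therefore
\begin{equation}\label{eq:three}
\frac1{|\chi(z)|}\le\frac1{q^2\sigma^2},\qquad
\frac{|z-\beta|}{|\chi(z)|}\le\frac5{q^2\sigma},\qquad
\frac{|z-1|^3}{|\chi(z)|}\le\frac{27}{q^2},
\end{equation}
uniformly in $\xi$. The first two bounds and \eqref{eq:transfer} give \eqref{eq:track}. Next,
\[
\Delta^rE=-\frac{(1-1/z)^3z(z-\beta)}{\chi(z)}\,\Delta^{r-2}U-\frac{(1-1/z)^r\alpha(z-q)}{\chi(z)}\,f .
\]
Both multipliers are bounded by the third estimate in \eqref{eq:three}. Adding $\|\Delta^rU\|_\rho\le9\|\Delta^{r-2}U\|_\rho$ proves \eqref{eq:smooth}.
\end{proof}

The same difference controls the error and the cost of Algorithm~\ref{alg:product}.

\begin{lemma}\label{lem:product}
Put $\delta=2^{2-d/2}$, and suppose that $3^r\delta\le1$.
\begin{enumerate}
\item[(i)] For every input sequence, Algorithm~\ref{alg:product} satisfies
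\[
\|G-AZ\|_\rho\le\delta\|\Delta^rZ\|_\rho+\sqrt T .
\]
\item[(ii)] For all $K,a'>0$ there is $d_*=d_*(r,K,a')$ with the following property. If $d\ge d_*$ and $\|\Delta^rZ\|_\rho\le K\sqrt T$, then the products $M_\ell N_t^{(\ell)}$ cost at most
\[
\bigl((1+2d/w)^2+a'\bigr)T+\cO\bigl(b(b+sT)\bigr)
\]
units in total. They read $\cO(n^2(T+(b+sT)\log b))$ bits of the slices and can be performed in $\cO(n^2k(T+(b+sT)\log^2b))$ bit operations. The implied constants depend only on $r$ and $d$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Rounding gives $\|Y-Z\|_\rho\le\sqrt T/2$. Fix $\ell\ge1$ and put $W=Y-Y^{(\ell)}$. At active times $W_t=0$, and at inactive times $\Delta^rW_t=\Delta^rY_t$. Every run of inactive times is preceded by $r$ active times. If such a run starts at $t_0$, then within it
\[
W_t=\sum_{j=0}^{t-t_0}\binom{j+r-1}{r-1}\Delta^rY_{t-j}.
\]
Here $j<\tau_\ell$, and the coefficients are at most $\tau_\ell^{r-1}$. Young's convolution inequality and \eqref{eq:tau} give
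\begin{equation}\label{eq:extra}
\|Y-Y^{(\ell)}\|_\rho\le\tau_\ell^r\rho^{-\tau_\ell}\|\Delta^rY\|_\rho\le2^{d_\ell/4}\|\Delta^rY\|_\rho .
\end{equation}
Since $Y^{(0)}=Y$, it follows from \eqref{eq:slices} and \eqref{eq:G} that
\[
\|G-AY\|_\rho\le\sum_{\ell\ge1}2^{1-d_\ell/4}\|\Delta^rY\|_\rho\le\delta\bigl(\|\Delta^rZ\|_\rho+3^r\sqrt T/2\bigr).
\]
Adding $\|A(Y-Z)\|_\rho\le\sqrt T/2$ proves (i).

(ii) Let $T_\ell$ be the number of active times of slice $\ell$. Then $T_0=T$, and for $\ell\ge1$,
\begin{equation}\label{eq:active}
2^{-d_\ell/8}T\le\frac T{\tau_\ell}\le T_\ell\le r\Bigl(\frac T{\tau_\ell}+1\Bigr)\le r\Bigl(2^{1-d_\ell/(8r)}T+\frac{16sT}{d_\ell}+1\Bigr).
\end{equation}
By the choice of $h_t$ and by \eqref{eq:extra},
\[
\Bigl(\sum_{t\ \mathrm{active}}\frac{\|N_t^{(\ell)}\|_F^2}{nk}\Bigr)^{1/2}\le4\|\Delta^rY^{(\ell)}\|_\rho\le4(1+3^r2^{d_\ell/4})(K+3^r)\sqrt T .
\]
Divide by $\sqrt{T_\ell}$. The mean absolute value of the entries of $N_t^{(\ell)}$, taken over all positions and all active times, is at most
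\[
4(1+3^r2^{d_\ell/4})(K+3^r)2^{d_\ell/16}\le2^{d_\ell}
\]
if $d$ is large. By \eqref{eq:len} and concavity, their mean length is at most $1+2d_\ell/w$. By \eqref{eq:column}, the same bound holds for the mean length in \emph{each} column of $M_\ell$. Hence slice $\ell$ costs at most
\begin{equation}\label{eq:level}
T_\ell(1+2d_\ell/w)^2
\end{equation}
units. For $\ell\ge1$, bound the square by $9d_\ell^2$ and insert \eqref{eq:active}. The first terms add up to at most $18rT\sum_{\ell\ge1}d_\ell^22^{-d_\ell/(8r)}$, which is at most $a'T$ for large $d$. The other terms add up to $\cO(sTd_m+d_m^2)$, and $d_m=\cO(b)$. This proves the first bound.

The number of bits read is $\cO(n^2\sum_\ell T_\ell d_\ell)$. Now \eqref{eq:active} and $m\le\log_2b$ give the second bound.

To count bit operations, use digits of $d_\ell$ bits for slice $\ell$. By \eqref{eq:level}, there are at most $9T_\ell n^2k$ products of digits, each costing $\cO(d_\ell\log d_\ell)$. The $T_\ell n^2k$ products of entries have mean absolute value at most $2^{2d_\ell+4}$. Sum each inner product along a balanced binary tree. At height $j$ there are $\cO(2^{-j}T_\ell n^2k)$ partial sums, and by concavity their mean length is $\cO(j+d_\ell)$ bits. All additions thus cost $\cO(T_\ell n^2kd_\ell)$. Summing $T_\ell d_\ell\log d_\ell$ with \eqref{eq:active} gives the third bound.
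\end{proof}

Combining these lemmas yields the main theorem.

\begin{theorem}\label{thm:main}
For every $a\in(0,1]$ there are constants $q,c,d,w$, depending only on $a$, with the following property. Assume \eqref{eq:gap}, \eqref{eq:split}, and
\[
\|\tan\Theta(\hX,X)\|_F\le c\gamma^{p/2}.
\]
Then Algorithm~\ref{alg:refine}, with a number $T=\cO(\gamma^{-p/2}\log(1/(\gamma\epsilon)))$ of steps determined by $a,p,\gamma,\epsilon$, returns $\widetilde X$ with $\|\sin\Theta(\widetilde X,X)\|\le\epsilon$. Its cost is as follows, with implied constants depending only on $a$.
\begin{enumerate}
\item[(i)] All products with $A$ together take at most
\[
(1+a)N_*+\cO\bigl(\gamma^{-p/2}\log(1/\gamma)+b^2\bigr)
\]
units of word length $w$.
\item[(ii)] These products read $\cO(n^2(\gamma^{-p/2}b+b\log b))$ bits of the slices, and they can be performed in $\cO(n^2k(\gamma^{-p/2}b+b\log^2b))$ bit operations.
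\item[(iii)] The remaining work per step is $\cO(nk^2)$ arithmetic operations and $\cO(nk\log b)$ additions on numbers of $\cO(b)$ bits. Besides the slices, $\cO(nk\log b)$ such numbers are stored. If $kb\log b\le n$, the count of bit operations in (ii) holds for the entire algorithm.
\end{enumerate}
\end{theorem}

\begin{proof}
Choose $q\le1/2$ with $(1+q)^2(1-q)^{-4}\le1+a$. Let $U_t=Z_*$ for $t\ge0$, so that $\|\Delta U\|_\rho=\|Z_*\|_F\le1$. Put $E=Z-U$ and
\[
\Phi=\|\Delta^3Z\|_\rho+\mu\|E\|_\rho .
\]
We will choose $d$ and then $c$ so that $27\delta\le1$, $36c^2\le\delta$, and $6c^2\le q$.

First, write $S_t=\cM E_t+g_t$. By Lemma~\ref{lem:riccati}(i), the term $g_t$ consists of $\cN(Z_t)-\cN(Z_*)$, the error of the product, and the rounding error of line~5. Lemmas~\ref{lem:riccati}(iii) and~\ref{lem:product}(i) give
\begin{align}
\|g\|_\rho&\le\delta\Phi+2\sqrt T,\notag\\
\|\Delta^3S\|_\rho&\le\|\Delta^3Z\|_\rho+9+27\|g\|_\rho\le2\Phi+63\sqrt T .\label{eq:S}
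\end{align}
Rounding errors $e_t$ in line~7 are equivalent to subtracting $\alpha^{-1}\sum_{j\ge0}q^je_{t-j}$ from $F_t$. This matrix has Frobenius norm at most $2\rho^T$. Hence the computed iterates satisfy \eqref{eq:rec} exactly, with $F_t$ replaced by $\cM^pE_t+f_t$, where for both values of $p$
\[
\|f\|_\rho\le\|g\|_\rho+\delta\|\Delta^3S\|_\rho+4\sqrt T\le3\delta\Phi+9\sqrt T .
\]
Lemma~\ref{lem:rec} with $\cB=\cM^p$ gives $\Phi\le C_1(1+\|f\|_\rho)$, where $C_1$ depends only on $q$. If also $6\delta C_1\le1$, we conclude that
\begin{equation}\label{eq:Phi}
\Phi\le20C_1\sqrt T .
\end{equation}
By \eqref{eq:S}, the inputs of both copies of Algorithm~\ref{alg:product} satisfy the hypothesis of Lemma~\ref{lem:product}(ii) with $K=40C_1+63$. This number does not depend on $d$. We now fix $d\ge d_*(3,K,q/2)$ large enough for the conditions on $\delta$, then $c$, and finally $w$ with $(1+2d/w)^2\le1+q/2$.

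Next, we choose $T$. We have $\ln(1/\rho)\ge1-\rho=2(1-q)^2\sqrt\mu/(1+\sqrt\mu)$. In particular, $\sqrt T\rho^{q(T-1)}=\cO(\mu^{-1/4})$ uniformly in $T$, and \eqref{eq:Phi} gives
\[
\|E_{T-1}\|_F\le20C_1\mu^{-1}\sqrt T\rho^{T-1}\le C_2\mu^{-5/4}\rho^{(1-q)(T-1)}
\]
with $C_2\ge1$ depending only on $q$. Take the least $T$ for which the right-hand side is at most $\epsilon/2$, and allow a further error $\epsilon/2$ in forming $\widetilde X$. The singular values of $\hX+Z_*$ are at least $1$. Hence every unit vector in the range of $X$ lies within $\epsilon$ of the range of $\widetilde X$, which is the asserted accuracy. Moreover, $sT=\cO(b)$ and
\[
T\le2+\frac{1+\sqrt\mu}{2(1-q)^3\sqrt\mu}\ln\frac{2C_2}{\mu^{5/4}\epsilon}
\le\frac{1+q}{(1-q)^4}\cdot\frac{N_*}p+\cO\bigl(\gamma^{-p/2}\log(1/\gamma)+b\bigr).
\]

By Lemma~\ref{lem:product}(ii), the loop takes at most $p(1+q)T+\cO(b^2)$ units. The product $A\hX$ in line~1 takes $\cO(b^2)$ units, or $\cO(n^2kb\log b)$ bit operations. This proves (i), and the other bounds of the lemma give (ii).

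Finally, \eqref{eq:Phi}, \eqref{eq:S}, and \eqref{eq:extra} show that all quantities in the two algorithms have magnitude $2^{\cO(b)}$. Also, $\rho^T$, $h_t$, and $\theta$ are at least $2^{-\cO(b)}$. Thus fixed-point numbers of $\cO(b)$ bits achieve the required accuracy. Evaluating \eqref{eq:MN} from the product takes $\cO(nk^2)$ operations, and each of the $m+1$ slices needs $\cO(nk)$ additions and stored numbers. The resulting $\cO(nk^2b\log b)$ bit operations per step are $\cO(n^2k)$ if $kb\log b\le n$. This proves (iii).
\end{proof}

If the word length is prescribed, as for 8-bit integer hardware, we may take $a=1$ and subdivide the digits. Part (i) then holds with an absolute constant in place of $1+a$.

No gap between wanted eigenvalues enters the theorem. Individual eigenpairs are obtained by one Rayleigh--Ritz step, whose product with $A$ costs $\cO(b^2)$ units. By the bound on $\|R\|$ in the proof of Lemma~\ref{lem:riccati}, the Ritz pairs have residuals at most $2\epsilon$.

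\subsection{Lower Bounds}

We consider the following black-box model. The matrix is $A=B_0+B_1+\dots+B_J$, where the $B_j$ are real symmetric and $\|B_j\|\le2^{-j}$ for $j\ge1$. Thus $B_j$ plays the role of the $j$th binary digit of $A$. A \emph{query} returns the exact product of one $B_j$ with an $n\times K$ matrix of the algorithm's choice. All other computation is free. For $J=0$, this is the usual matrix-free model.

The proof uses the adversary argument of information-based complexity~\cite{Nemirovsky}, in the form of~\cite{CDHS}. The order of the bound on $t_0$ is classical; see also~\cite{DEM} for randomized linear solvers. We attach a separate chain to each digit, so that one matrix is hard for all digits at once.

\begin{theorem}\label{thm:lower}
Let $k=1$, $p\in\{1,2\}$, $0<\gamma\le1/9$, and $0<\theta\le\gamma^{p/2}$. Consider a deterministic algorithm that makes at most $Q$ queries, and let $n\ge(K+2J+2)(Q+2)$. Suppose that it achieves $\sin\Theta(\widetilde x,x^{(1)})\le\epsilon$ whenever \eqref{eq:gap} holds, $\tan\Theta(\widehat x,x^{(1)})\le\theta$, and, if $p=1$, $\lambda_1$ is the largest eigenvalue. Put
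\[
\Lambda=\ln\frac{\theta\gamma}{2\epsilon\sqrt{J+1}} .
\]
Then there is such an input on which the numbers $t_j$ of queries to $B_j$ satisfy
\[
t_0\ge\frac p2(\gamma^{-p/2}-1)\Lambda-1,\qquad t_j\ge\frac{\Lambda}{(j+2)\ln2}-1\quad(1\le j\le J).
\]
\end{theorem}

\begin{proof}
We may assume $\Lambda>0$. Let $S$ be the lower shift matrix of order $Q+2$. Define $u,v>0$ by $u-v=\gamma^{p/2}$ and $u+v=(1+\theta^2)^{-p/2}$, and put $H=uI-vS$. Let
\[
C_0=-HH\tr\quad(p=1),\qquad C_0=\begin{pmatrix}0&H\\H\tr&0\end{pmatrix}\quad(p=2).
\]
In the second case, interleave the two groups of coordinates so that $C_0$ is tridiagonal. For $1\le j\le J$, let $C_j=-\frac12I+2^{-j-3}(S+S\tr)$. Neumann series with nonnegative terms show that, for $1\le i\le Q+2$,
\begin{equation}\label{eq:decay}
|(C_0^{-1}e_1)_{pi}|\ge(v/u)^{i-1},\qquad |(C_j^{-1}e_1)_i|\ge2^{-(j+2)(i-1)} .
\end{equation}
Let $C=\operatorname{diag}(C_0,\dots,C_J,-\frac12I)$ have order $n-1$. Its singular values lie in $[\gamma,(1+\theta^2)^{-1}]$, and it is negative definite if $p=1$. Let $g$ be the sum of the first coordinate vectors of the blocks $C_0,\dots,C_J$. Put $z=\theta\gamma(J+1)^{-1/2}C^{-1}g$, so that $\|z\|\le\theta$. In an orthonormal basis whose first vector is $\widehat x$, define
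\[
A=\begin{pmatrix}-z\tr\\I\end{pmatrix}C\begin{pmatrix}-z&I\end{pmatrix}
=\begin{pmatrix}z\tr Cz&-(Cz)\tr\\-Cz&C\end{pmatrix}.
\]
The vector $(1,z\tr)\tr$ is an eigenvector for $\lambda_1=0$. The other eigenvalues are those of $(I+zz\tr)^{1/2}C(I+zz\tr)^{1/2}$. They have moduli in $[\gamma,1]$ and are negative if $p=1$. Hence the input is admissible. For $j\ge1$, let $B_j$ be the off-diagonal part of the block $C_j$, and let $B_0$ be the rest of $A$.

We choose the basis while the algorithm runs. Let $y_{j,i}$ denote the $i$th basis vector of block $j$. Fix $\widehat x$ and all $y_{j,1}$ at the start. At the $i$th query to $B_j$, choose $y_{j,i+1}$ orthogonal to all basis vectors chosen so far and to all columns queried so far, including the current ones. At the end, choose the remaining $y_{j,i}$ in the same way and also orthogonal to the output. The assumption on $n$ makes this possible.

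For $j\ge1$, the matrix $B_j$ is tridiagonal on block $j$ and zero elsewhere. The matrix $B_0$ is the sum of $-\frac12I$, terms involving only $\widehat x$ and the $y_{j,1}$, and a tridiagonal matrix on block $0$. The $i$th query to $B_j$ is orthogonal to $y_{j,i'}$ for all $i'>i$. Its answer therefore depends only on basis vectors already chosen, and all answers agree with the final matrix.

The output is orthogonal to $y_{j,i}$ for $i\ge t_j+2$. Its error is thus at least half the modulus of the corresponding entry of $z$. By \eqref{eq:decay}, with $i=\lceil(t_0+2)/p\rceil$ and $i=t_j+2$ respectively,
\[
(v/u)^{(t_0+1)/p}\le e^{-\Lambda},\qquad 2^{-(j+2)(t_j+1)}\le e^{-\Lambda}.
\]
The second inequality is the bound on $t_j$. For the first, put $x=(u-v)/(u+v)=(\gamma(1+\theta^2))^{p/2}$. Then $\ln(u/v)=2\operatorname{artanh}x\le2x/(1-x^2)$, and
\[
1/x-x\ge\gamma^{-p/2}(1-\theta^2)-x\ge\gamma^{-p/2}-1 .
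\]
This gives the bound on $t_0$.
\end{proof}

Take $\theta=c\gamma^{p/2}$ and $J=0$. If $\gamma\to0$ and $\log(1/\gamma)=o(\log(1/\epsilon))$, then $(1-o(1))N_*$ exact products are necessary. If in addition $b^2=o(N_*)$, Theorem~\ref{thm:main} uses $(1+a+o(1))N_*$ units of fixed word length.

With $J=b$ and $\Lambda=\Omega(b)$, the sum of the $t_j$ is $\Omega(\gamma^{-p/2}b+b\log b)$. This matches the number of bits read per entry in Theorem~\ref{thm:main}(ii). The term $b\log b$ arises because the $j$th digit must be consulted about $b/j$ times. These are statements about the black-box model with real $B_j$, and they are not lower bounds on Boolean complexity.

\section{Variants of the Proposed Method}\label{sec:variants}

\subsection{Symmetric linear systems}

For a linear system, no initial approximation is needed.

\begin{corollary}\label{cor:linear}
Let $A$ be symmetric with singular values in $[\gamma,1]$, and let $\gamma$, $\epsilon$, $b$, and the slices be as in Section~\ref{sec:main}. Put $p=1$ if $A$ is positive definite, and $p=2$ otherwise. For nonzero $B\in\R^{n\times k}$, the matrix $A^{-1}B$ can be computed with relative error $\epsilon$ in the Frobenius norm within the bounds (i)--(iii) of Theorem~\ref{thm:main}.
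\end{corollary}

\begin{proof}
Scale $B$ so that $\gamma/2\le\|B\|_F\le\gamma$. Then $Z_*=A^{-1}B$ satisfies $\gamma/2\le\|Z_*\|_F\le1$. Run the loop of Algorithm~\ref{alg:refine} with $\cM Z=AZ$, $\cN(Z)=-B$, and tolerance $\gamma\epsilon/2$. The estimates in the proof of Theorem~\ref{thm:main} apply unchanged. The smaller tolerance affects only the $\cO$-terms.
\end{proof}

In particular, let $b\log b\le n$. A dense positive definite system with condition number at most $1/\gamma$ is then solved in $\cO(n^2(\gamma^{-1/2}b+b\log^2b))$ bit operations, with the success probability of Lemma~\ref{lem:split}.

\subsection{Largest eigenvalues without an initial approximation}

A random starting vector has only a small component along a wanted eigenvector, and errors of constant relative size could destroy it. We avoid this by increasing the right-hand side smoothly and using extrapolation of higher order. The result is a fixed polynomial in the matrix, applied with high accuracy.

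Throughout this subsection, $b\le\kappa\log_2(1/\gamma)$ for a fixed $\kappa$. Hence $n$, $k$, and $1/\epsilon$ are at most $\gamma^{-\kappa}$.

\begin{lemma}\label{lem:filter}
Fix an integer $e\ge1$, and let $d$ be sufficiently large in terms of $e$. Let $\gamma/2000\le\mu\le1/9$. Let $\cB\in\R^{n\times n}$ be symmetric with spectrum in $[\mu,1]$, and suppose that $\cB z$ is obtained from $z$ and $Az$ in $\cO(nk)$ operations on $\cO(b)$-bit numbers, without amplifying an error in $Az$. There is a polynomial $\psi$ with
\[
|\xi\psi(\xi)/\mu-1|\le1/100\qquad(\mu\le\xi\le1)
\]
such that, for every unit vector $v$, the vector $\psi(\cB)v$ can be computed with error at most $\gamma^e$ in $T=\cO(\mu^{-1/2}+\gamma^{-1/4})$ steps. The products with $A$ take $\cO(n^2(T+b^2))$ digit multiplications or bit operations.
\end{lemma}

\begin{proof}
Take $r=4e+4$, $q=1/2$, and $\rho=1$. Put $u_t=\binom{t+r-2}{r-2}$ for $t\ge0$. Then
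\[
\Delta^{r-2}u_t=1,\qquad \|\Delta u\|_\rho=\cO(T^{r-5/2}),\qquad \bar u:=\sum_{t<T}u_t\ge\frac{T^{r-1}}{(r-1)!}.
\]
Run \eqref{eq:rec} on single vectors with $F_t\approx\cB Z_t-\mu u_tv$. Use Algorithm~\ref{alg:product} of order $r$ with one column, and allow rounding errors of norm at most $1$ in $F_t$ and $Z_{t+1}$. Return $\sum_{t<T}Z_t/\bar u$.

The target is $U_t=\mu u_t\cB^{-1}v$, and $\|\Delta^{r-2}U\|_\rho\le\sqrt T$. As in the proof of Theorem~\ref{thm:main}, $\|f\|_\rho\le\delta\|\Delta^rZ\|_\rho+4\sqrt T$. For small $\delta$, \eqref{eq:smooth} then shows that $\|\Delta^rZ\|_\rho$ and $\|f\|_\rho$ are $\cO(\sqrt T)$, with constants independent of $d$. Lemma~\ref{lem:product}(ii) gives the cost.

If $f$ were zero, the output would be $\psi(\cB)v$ for a polynomial $\psi$ that depends only on $\mu$, $r$, and $T$. Apply \eqref{eq:track} to the scalar $\cB=\xi$, and use the Cauchy--Schwarz inequality. This gives
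\[
|\xi\psi(\xi)/\mu-1|\le C\mu^{-1/2}\sqrt T\,\|\Delta u\|_\rho/\bar u=\cO\bigl(1/(T\sqrt\mu)\bigr).
\]
By linearity and \eqref{eq:track} with $U=0$, the actual output differs from $\psi(\cB)v$ by at most
\[
C\mu^{-1}\sqrt T\,\|f\|_\rho/\bar u=\cO(\mu^{-1}T^{2-r}).
\]
Both claims follow for $T=\lceil C'\max\{\mu^{-1/2},\gamma^{-1/4}\}\rceil$ with a large constant $C'$.
\end{proof}

We combine this lemma with the shift search of Garber et al.~\cite{Garber} and the deflation argument of Allen-Zhu and Li~\cite{AL}. Both are reproduced in the form needed here. This phase uses products with single vectors.

\begin{theorem}\label{thm:cold}
Assume \eqref{eq:gap} with $p=1$, and let $b\le\kappa\log_2(1/\gamma)$. Let \eqref{eq:split} hold for a sufficiently large constant $d=d(\kappa)$. A randomized algorithm that receives no initial approximation returns, with probability at least $1-\gamma$, a matrix $\widetilde X$ with $\|\sin\Theta(\widetilde X,X)\|\le\epsilon$. For any word length, its products with $A$ take $\cO(\gamma^{-1/2}b)$ units. If $kb\log b\le n$, it uses
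\[
\cO(n^2k\gamma^{-1/2}b)
\]
bit operations in total, including the splitting. The implied constants depend only on $\kappa$.
\end{theorem}

\begin{proof}
Order the eigenvalues decreasingly. We construct orthonormal vectors $v_1,\dots,v_k$. Let $P_j$ be the projector onto the orthogonal complement of $v_1,\dots,v_j$, and put $H_j=P_j(A+I)P_j$. The spectrum of $H_j$ lies in $[0,2]$, and for $j<k$ interlacing gives $\lambda_{\max}(H_j)\ge1+\lambda_k$. Let $Q_j$ be the spectral projector of $H_j$ for the eigenvalues not exceeding
\[
1+\lambda_{k+1}+j\gamma/(2k).
\]
For $j<k$, this threshold is nonnegative and at most $\lambda_{\max}(H_j)-\gamma/2$. Given $\eta$, a fixed power of $\gamma$, we first show how to find $v_{j+1}$ with $\|Q_jv_{j+1}\|\le\eta$.

\emph{Finding one vector.} We maintain $\mu$ and a shift $\lambda\le4$ such that the least eigenvalue $\xi_1$ of $\cB=(\lambda I-H_j)/16$ lies in $[\mu,4\mu]$. This holds initially for $\lambda=4$ and $\mu=1/16$. If $Av_1,\dots,Av_j$ are stored to $\cO(b)$ bits, Lemma~\ref{lem:filter} applies to $\cB$. The matrix $\Psi=\psi(\cB)$ is positive definite. Its norm is within $1\%$ of $\mu/\xi_1$, and hence is at least $1/5$.

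Draw $y_0$ uniformly from $[-1,1]^n$, to $\cO(b)$ bits. Except with probability $\cO(\sqrt n\gamma^{e_1})$, its component along a fixed dominant unit eigenvector of $\Psi$ has modulus at least $\gamma^{e_1}$. Choose the constant $e_1$ so that these probabilities add up to at most $\gamma$ over the $\cO(kb)$ draws made in total. Apply Lemma~\ref{lem:filter} repeatedly, $L$ times, keeping track of the normalizing factors. The resulting vector satisfies
\[
\|y_L-\Psi^Ly_0\|\le\bigl((\|\Psi\|+\gamma^e)^L-\|\Psi\|^L\bigr)\sqrt n\le10L\gamma^e\sqrt n\,\|\Psi\|^L
\]
provided that $5L\gamma^e\le1$. Take $L$ to be a large constant times $b$, and then take $e$ so large that the last bound is at most $\eta\gamma^{e_1}\|\Psi\|^L/10$. Since
\[
\gamma^{e_1}\|\Psi\|^L\le\|\Psi^Ly_0\|\le\sqrt n\,\|\Psi\|^L,
\]
the number $\widehat\xi=\mu/\|y_L\|^{1/L}$ is within $5\%$ of $\xi_1$.

If $\mu>\gamma/1000$, replace $\lambda$ by $\lambda-16(\widehat\xi-\mu)$. The new least eigenvalue lies in $[0.8\mu,1.2\mu]$, so we may halve $\mu$ and repeat with a new $y_0$. If $\mu\le\gamma/1000$, stop. The eigenvalues of $\cB$ on the range of $Q_j$ are then at least $\gamma/32\ge31\mu$, so $\|\Psi Q_j\|\le\|\Psi\|/2$. For our large $L$, it follows that $\|Q_jy_L\|\le\eta\|y_L\|/2$. The range of $Q_j$ contains $v_1,\dots,v_j$. Hence $v_{j+1}=P_jy_L/\|P_jy_L\|$ satisfies $\|Q_jv_{j+1}\|\le\eta$. The normalized vectors $y_L$ from different $j$ are nearly orthonormal, so Householder orthogonalization provides the $v_j$ to working accuracy.

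\emph{Accumulation of errors.} With $v=v_{j+1}$, we have $H_{j+1}=(I-vv\tr)H_j(I-vv\tr)$ and
\[
(H_{j+1}-H_j)Q_j=-(I-vv\tr)H_jvv\tr Q_j-vv\tr Q_jH_j .
\]
This matrix has norm at most $4\eta$. The Davis--Kahan $\sin\Theta$ theorem~\cite{DK} bounds $\|(I-Q_{j+1})Q_j\|$ by this norm divided by the distance $\gamma/(2k)$ between the thresholds. Thus
\[
\|(I-Q_{j+1})Q_0\|\le8k\eta/\gamma+\|(I-Q_j)Q_0\|,
\]
and by induction
\[
\|Q_0v_{j+1}\|\le\|Q_jv_{j+1}\|+\|Q_0(I-Q_j)\|\le9k^2\eta/\gamma .
\]
Since $Q_0=I-XX\tr$, the matrix $\hX=(v_1,\dots,v_k)$ satisfies $\|\sin\Theta(\hX,X)\|_F\le9k^{5/2}\eta/\gamma$. If $\eta$ is a sufficiently high power of $\gamma$, this implies the hypothesis of Theorem~\ref{thm:main} with $a=1$. Algorithm~\ref{alg:refine} then gives $\widetilde X$.

\emph{Cost.} For each $j$, the parameter $\mu$ decreases geometrically and stays above $\gamma/2000$. The total number of steps for one vector is therefore $\cO(L\gamma^{-1/2})$. The terms $b^2$ in Lemma~\ref{lem:filter} add up to $\cO(Lb^3)$, which is $\cO(L\gamma^{-1/2})$ because $b\le\kappa\log_2(1/\gamma)$. Hence the products for all $k$ vectors take $\cO(n^2k\gamma^{-1/2}b)$ digit multiplications or bit operations. The other work is $\cO(nkb\log b)$ bit operations per step, which is $\cO(n^2)$ if $kb\log b\le n$. The splitting, the accurate products $Av_j$, and the final refinement fit within the same bounds.
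\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have shown that, given the gap and a sufficiently accurate start, a separated subset of eigenvectors of a dense symmetric matrix can be refined at nearly the Chebyshev rate with about one product of fixed word length in place of each exact product. The word length does not depend on the dimension, the gap, or the tolerance. The trailing digits of the matrix add only $\cO(b^2)$ such products, and the number of bits read is optimal in a deterministic black-box model. When $b=\cO(\log(1/\gamma))$ and $kb\log b\le n$, the largest eigenvalues need no initial subspace, and the bit complexity equals the usual arithmetic complexity of Krylov methods.

Some questions remain. The word length given by our proof for a small $a$ is far larger than that of current integer hardware, and experiments are needed to find practical periods and damping. It would also be useful to remove the restriction on $b$ in Theorem~\ref{thm:cold}, to estimate the gap during the iteration, and to obtain bounds in terms of the number of nonzero entries of a sparse matrix.

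\end{document}
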